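# Sketching Monotone Norms: The Shannon-Hartley Theorem Beyond Frequency Moments

Claude

*Autonomous unpublished manuscript*

***Abstract*—Price and Woodruff used the Shannon-Hartley theorem to show that one spike in Gaussian noise is hard for the frequency moment $F_p$, and that a code of supports is hard for $C$-approximate sparse recovery. We ask what happens to $F_p$ when additivity over coordinates is weakened to concavity, with no symmetry assumed. We show that: (1) the hardest $p$-concave norm on $\mathbb{R}^n$ takes $n/C^{2p/(p-1)}$ linear measurements to approximate within a factor $C$, up to logarithmic factors, and the lower bound comes from a code; (2) every monotone norm has a $C$-approximate sketch with $O((1+n/C^2)\log n)$ measurements, and $\ell_\infty$ needs this many, up to a constant factor, when $\log^{3/2}n\le C\le n^{1/2-\epsilon}$. We also sketch an arbitrary norm with $O(1+(n/C)\log n)$ measurements.**

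## I. Introduction

Suppose a real signal $U$ is observed through independent noise $W\sim N(0,1)$. By the Shannon-Hartley theorem,

$$I(U;U+W)\le \tfrac12\log(1+\operatorname{Var}U).$$

Price and Woodruff [17] drew two consequences from this. Estimating $F_p(x)=\sum_i|x_i|^p$ takes $\Omega(n^{1-2/p})$ linear measurements, and $k$-sparse recovery with a large approximation factor $C$ takes $\Omega(k\log(n/k)/\log C)$. The first proof hides a single spike in the noise, while the second hides a codeword.

Can a codeword also be the hard instance for estimating a norm, and can it be harder than the spike? For a natural class of norms containing $\ell_p$, we show that it is polynomially harder when $p$ is finite, and that the spike is the worst case when $p=\infty$.

### A. Concave Moments

A *$C$-approximate sketch* for a norm $\|\cdot\|$ on $\mathbb{R}^n$ is a random matrix $A\in\mathbb{R}^{m\times n}$ together with a decoder. For each $x$, with probability at least $2/3$, the decoder must turn $Ax$ into a number $r$ with $\|x\|/C\le r\le\|x\|$. We count only the number $m$ of measurements.

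A norm is *monotone* if $\|x\|\le\|y\|$ whenever $|x_i|\le|y_i|$ for all $i$. For $1<p<\infty$, a monotone norm is *$p$-concave* if

$$\big\|(|x|^p+|y|^p)^{1/p}\big\|^p\ge\|x\|^p+\|y\|^p,$$

with operations taken coordinatewise. Equivalently, $\|x\|^p$ is a concave function of $(|x_1|^p,\dots,|x_n|^p)$. For $F_p$ this function is linear. Examples with $p=2$ are the regularizers $\min_{\omega\in\Omega}(\sum_i x_i^2/\omega_i)^{1/2}$, where $\Omega$ is a compact convex set of positive vectors. We call every monotone norm $\infty$-concave. Throughout, $1/p+1/q=1$ and logarithms are natural.

Let $M_p(n,C)$ be the number of measurements needed by the hardest $p$-concave norm on $\mathbb{R}^n$. For fixed $p\in(1,\infty]$ and all $n,C\ge2$, Theorems 1 and 8 give

$$\Omega\Big(1+\frac{n}{C^{2q}\log C}\Big)\le M_p(n,C)\le O\Big(\Big(1+\frac{n}{C^{2q}}\Big)\log n\Big).\qquad(1)$$

For comparison, $\ell_p$ with $2<p<\infty$ needs about $n^{1-2/p}/C^2$ measurements [13]. The case $p=2$ shows how much symmetry matters. Symmetric $2$-concave norms can be approximated in polylogarithmic space (they are the $Q'$ norms of [5]). Without symmetry the answer is about $n/C^4$.

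### B. All Monotone Norms

For $p=\infty$ we close the logarithmic gap in (1). For fixed $\epsilon>0$, Theorems 5 and 8 give

$$M_\infty(n,C)=\Theta\Big(\frac{n\log n}{C^2}\Big)\quad\text{for }\ \log^{3/2}n\le C\le n^{1/2-\epsilon},\qquad(2)$$

and $\ell_\infty$ attains the bound. So in this range no monotone norm is harder than $\ell_\infty$ by more than a constant factor.

Gaussian noise does not give (2), because its own $\ell_\infty$ norm is $\Theta(\sqrt{\log n})$. We use bounded noise instead. Its image under $A$ is hard to describe, so we work in $\mathbb{R}^n$ and replace the spike by a flat vector with the same measurements.

**Related work.** The closest work is by Błasiok, Braverman, Chestnut, Krauthgamer and Yang [5]. They determine the space needed to $C$-approximate each *symmetric* norm, up to polylogarithmic factors. Their algorithm counts the coordinates of each magnitude, and such counts do not determine a norm without symmetry. Li, Lin, Woodruff and Zhang [13] treat large $C$ for $\ell_p$ and cascaded norms. Andoni, Krauthgamer and Razenshteyn [2] characterize the norms with sketches of constant size. We know of no earlier determination of the worst-case tradeoff for monotone or $p$-concave norms.

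For $\ell_\infty$, a bound of $\Omega(n/C^2)$ bits is in [4]. Andoni, Nguyen, Polyanskiy and Wu [3] improved the $F_p$ bound of [17] by a factor $\log n$, using a second moment argument that we adapt. As their discussion of $\ell_\infty$ shows, the size of Gaussian noise cancels that gain at $p=\infty$.

Our other tools are soft covering [19], [10], [8], leverage score reweighting [7], Lozanovskii's change of scale [14], Count-Sketch [6], and a capped form of precision sampling [1], which descends from [12].

## II. Lower Bounds

Both proofs use the following game. Alice draws $x$ from one of two distributions and sends $Ax$ to Bob. Suppose that, except with probability $\eta$ in each case, $\|x\|\le b$ under the first distribution and $\|x\|>Cb$ under the second. Given a $C$-approximate sketch, Bob tests whether $r>b$. Averaging over the randomness of the sketch shows that for some fixed $A$, the two laws of $Ax$ have total variation distance

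$$d_{TV}\ge 1/3-2\eta.\qquad(3)$$

We may take the $m$ rows of $A$ to be orthonormal, since Bob can change basis and extra rows only help him.

### A. A code in Gaussian noise

*Theorem 1:* Let $p\in(1,\infty]$, $C\ge1$ and $\theta=(60C)^q$. Suppose $n$ exceeds an absolute constant and $n/\theta^2\ge3\log n$. Then there is a $p$-concave norm on $\mathbb{R}^n$ for which every $C$-approximate sketch has $m>n/(10\theta^2\log\theta)$.

When the hypotheses on $n$ fail, $n/(\theta^2\log\theta)=O(1)$. So the theorem gives the lower bound in (1) for all $C\ge2$.

Let $h=n/\theta^2$ and $k=\lceil e^h\rceil$. Let $S,S_1,\dots,S_k\subseteq[n]$ be independent random sets, each containing every element independently with probability $1/\theta$. The sets $S_1,\dots,S_k$ form the *code*. Put $f^0=(1,\dots,1)$ and $f^j=\theta\mathbf 1_{S_j}$, let $\mathcal F$ be the convex hull of $f^0,\dots,f^k$, and define the monotone norm

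$$\|x\|=\max_{f\in\mathcal F}\frac1n\sum_i f_i^{1/q}|x_i|.$$

Alice draws $w\sim N(0,I_n)$. She uses either $x=\theta\mathbf 1_S+w$, or $x=\theta\mathbf 1_{S_j}+w$ with $j\in[k]$ uniform.

*Lemma 2:* This norm is $p$-concave.

*Proof:* Let $p<\infty$, and let $f,f'$ attain the maxima for $x,y$. For $t\in[0,1]$, Hölder's inequality gives

$$(tf_i)^{1/q}|x_i|+((1-t)f_i')^{1/q}|y_i|\le\big(tf_i+(1-t)f_i'\big)^{1/q}\big(|x_i|^p+|y_i|^p\big)^{1/p}.$$

Averaging over $i$ and using the convexity of $\mathcal F$,

$$t^{1/q}\|x\|+(1-t)^{1/q}\|y\|\le\big\|(|x|^p+|y|^p)^{1/p}\big\|.$$

The maximum of the left side over $t$ is $(\|x\|^p+\|y\|^p)^{1/p}$. ■

Call the code *balanced* if $n/(2\theta)\le|S_j|\le2n/\theta$ for all $j$. By a Chernoff bound, each set violates this with probability at most $2e^{-\theta h/8}\le2e^{-7h}$. So the code is balanced with probability $1-o(1)$.

*Lemma 3:* Fix a balanced code. With probability $1-O(e^{-h})$ over $S$ and $w$, we have $\|\theta\mathbf 1_S+w\|\le20$, and $\|\theta\mathbf 1_{S_j}+w\|>20C$ for every $j$.

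*Proof:* Since $f_i^{1/q}\le1+f_i$,

$$\|x\|\le2\max_{0\le j\le k}\langle f^j,|x|\rangle/n.\qquad(4)$$

For $j\ge1$ we have $\langle f^j,\theta\mathbf 1_S\rangle/n=|S\cap S_j|/h$. The numerator is binomial with mean at most $2h$, so it exceeds $6h$ with probability at most $e^{2(e-1)h-6h}\le e^{-2h}$. Also $\langle f^0,\theta\mathbf 1_S\rangle/n\le2$, except with probability $2e^{-7h}$.

Next, $\mathbf E\,e^{|w_i|}\le2\sqrt e\le e^{1.2}$. Hence a sum of at most $s$ of the $|w_i|$ exceeds $2s$ with probability at most $e^{-0.8s}$. Apply this to each $S_j$ with $s=2n/\theta$, and to $[n]$ with $s=n$.

A union bound and (4) now give $\|\theta\mathbf 1_S\|\le12$ and $\|w\|\le8$ with probability $1-O(e^{-h})$. Finally, the choice $f=f^j$ gives $\|\theta\mathbf 1_{S_j}\|\ge\theta^{1/q}/2=30C$, and $30C-8>20C$. ■

Let $\Delta(A)$ be the total variation distance between the two laws of $Ax$. It depends on the code. We bound it by combining the Shannon-Hartley theorem with the standard soft covering argument.

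*Lemma 4:* For fixed $A$ with $m$ orthonormal rows, $\mathbf E\,\Delta(A)\le e^{-h/4}+(m\log\theta+2)/h$.

*Proof:* Let $Y=A(\theta\mathbf 1_S+w)$. The entries of $Aw$ are independent standard normals, and each entry of $\theta A\mathbf 1_S$ has variance $\theta-1$. Subadditivity of differential entropy and the Shannon-Hartley theorem give $I(S;Y)\le\frac m2\log\theta$.

Let $P$ be the law of $Y$, and let $L_S(y)$ be the density, relative to $P$, of $Y$ given $S$. Then $\mathbf E_SL_S(y)=1$ and

$$\Delta(A)=\frac12\int\Big|\frac1k\sum_jL_{S_j}(y)-1\Big|\,dP(y).$$

Write $L=L'+L''$, where $L'=L\cdot\mathbf 1[L\le e^{h/2}]$. For each $y$, the variance of $L'_S(y)$ is at most $e^{h/2}$. So the average of $k$ copies differs from its mean by at most $e^{-h/4}$ in expectation.

The term $L''$ contributes at most

$$\int\mathbf E_SL''_S\,dP=\Pr[\log L_S(Y)>h/2].$$

The variable $\log L_S(Y)$ has mean $I(S;Y)$. Its negative part has mean at most $\max_{t\le1}t\log(1/t)<1$. By Markov's inequality, the last probability is at most $2(I(S;Y)+1)/h$. ■

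*Proof of Theorem 1:* Let $m=\lfloor h/(10\log\theta)\rfloor$, which we may assume is positive. Lemma 4 gives $\mathbf E\,\Delta(A)\le0.1+o(1)$. The sketch may depend on the norm, so we need one code that works for all $A$.

Changing one set $S_j$ changes $\Delta(A)$ by at most $1/k$. By McDiarmid's inequality, $\Delta(A)$ exceeds its mean by $0.01$ with probability $e^{-\Omega(k)}=e^{-\Omega(n^3)}$.

Replacing $A$ by another matrix $A'$ with orthonormal rows moves the center of each Gaussian in either mixture by at most $\theta\sqrt n\|A-A'\|_F\le n\|A-A'\|_F$. Since $d_{TV}(N(a,I),N(a',I))\le\|a-a'\|_2/2$, we get

$$|\Delta(A)-\Delta(A')|\le n\|A-A'\|_F.$$

These matrices have a $(0.01/n)$-net of size $e^{O(n^2\log n)}$. By a union bound, some balanced code has $\Delta(A)\le0.12+o(1)$ for all $A$. By Lemma 3 and (3), its norm has no $C$-approximate sketch with $m$ measurements. By Lemma 2, that norm is $p$-concave. ■

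### B. A spike in bounded noise

*Theorem 5:* For $1\le C\le\sqrt{n/2}$, every $C$-approximate sketch for $\ell_\infty$ has

$$m=\Omega\Big(\min\Big\{\frac{n}{C^{4/3}},\ \frac n{C^2}\log\frac n{C^2}\Big\}\Big).$$

The second term is the smaller one when $C\ge\log^{3/2}n$, which gives the lower bound in (2). We flatten the spike with the following result.

*Lemma 6:* (Lemma 1 of [7]) For every $A\in\mathbb{R}^{m\times n}$ and $\alpha>0$, there is a diagonal matrix $W$ with entries in $[0,1]$ and at most $m/\alpha$ diagonal entries different from $1$, such that the orthogonal projection $\Pi$ onto the row space of $AW$ has $\Pi_{ii}\le\alpha$ for all $i$.

Let $\psi(t)$ be proportional to $\max(1-t^2,0)^3$, with $\int\psi^2=1$, and let $J=\int(\psi')^2$. Our noise $\xi\in[-1,1]^n$ has independent coordinates with density $\psi^2$. Shifts of $\xi$ can leave the cube, so we approximate them by distributions that stay inside it. Because $\int\psi\psi'=0$, the function

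$$\varphi_a=\frac{(\psi-a\psi')^2}{1+Ja^2}$$

is a probability density on $[-1,1]$. For $v\in\mathbb{R}^n$, let $Q_v$ be the product of the densities $\varphi_{v_i}$. Thus $\xi\sim Q_0$.

*Lemma 7:* For all $u,v\in\mathbb{R}^n$, we have $d_{TV}(\xi+v,Q_v)=O(\|v\|_4^2)$ and

$$\int_{(-1,1)^n}\frac{Q_uQ_v}{Q_0}\le\exp\big(4J\langle u,v\rangle+O(\|u\|_4^4+\|v\|_4^4)\big).$$

*Proof:* The function $\psi$ has two continuous derivatives, so $\psi(\cdot-a)$ is within $O(a^2)$ of $\psi-a\psi'$ in $L_2$. Normalizing the latter moves it by at most $Ja^2/2$, and taking its absolute value can only bring it closer. Hence

$$\int\big(\psi(\cdot-a)-\sqrt{\varphi_a}\big)^2=O(a^4).$$

Squared Hellinger distance is subadditive over products and bounds $d_{TV}^2$ up to a constant. This proves the first claim.

For the second, let $s(t)=\psi'(t)/\psi(t)=-6t/(1-t^2)$. Under the density $\psi^2$, the variable $s$ is symmetric, with $\mathbf E s^2=J$ and $\mathbf E s^4<\infty$. Therefore

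$$\int_{-1}^1\frac{\varphi_a\varphi_b}{\varphi_0}=\frac{\mathbf E[(1-as)^2(1-bs)^2]}{(1+Ja^2)(1+Jb^2)}=1+\frac{4Jab+(\mathbf Es^4-J^2)a^2b^2}{(1+Ja^2)(1+Jb^2)}.$$

The reciprocal of the denominator lies between $1-J(a^2+b^2)$ and $1$. So the right side is at most $1+4Jab+O(a^4+b^4)$. Use $1+t\le e^t$ and multiply over coordinates. ■

*Proof of Theorem 5:* Let $T=n/C^2$. Suppose $m\le c\min\{n/C^{4/3},T\log T\}$ for a small constant $c>0$. Let $M=C+2\le3C$. Alice uses either $\xi$ or $\xi+\sigma Me_\ell$, with $\sigma\in\{\pm1\}$ and $\ell\in[n]$ uniform. The norm is at most $1$ in the first case and more than $C$ in the second.

Fix $A$ and apply Lemma 6 with $\alpha=100m/n$. The set $U=\{\ell:W_{\ell\ell}=1\}$ has size at least $0.99n$. For $\ell\in U$ define

$$v^\ell=MW\Pi e_\ell.$$

Since $AW\Pi=AW$, we have $Av^\ell=MAe_\ell$, so $v^\ell$ has the same measurements as the spike. From $|\Pi_{i\ell}|\le\sqrt{\Pi_{ii}\Pi_{\ell\ell}}\le\alpha$ and $\|\Pi e_\ell\|_2^2\le\alpha$, we get

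$$\|v^\ell\|_2^2\le M^2\alpha=O(c\log T),\qquad\|v^\ell\|_4^4\le M^4\alpha^3=O(c^3).$$

For independent uniform $\ell,\ell'\in U$,

$$\mathbf E\langle v^\ell,v^{\ell'}\rangle^2\le\frac{M^4\|\Pi W^2\Pi\|_F^2}{|U|^2}\le\frac{2M^4m}{n^2}=O\Big(\frac{c\log T}T\Big).$$

Let $Q$ be the average of $Q_{\sigma v^\ell}$ over $\sigma$ and $\ell\in U$. By Lemma 7 and the inequality $\cosh t\le1+t^2e^{|t|}$,

$$\begin{aligned}\int\frac{Q^2}{Q_0}&\le e^{O(c^3)}\,\mathbf E\cosh\big(4J\langle v^\ell,v^{\ell'}\rangle\big)\\&\le e^{O(c^3)}\Big(1+O\Big(\frac{c\log T}{T}\Big)T^{O(c)}\Big)=1+O(c).\end{aligned}$$

By Cauchy-Schwarz, $d_{TV}(Q,Q_0)=O(\sqrt c)$. By Lemma 7 again, the law of $\xi+\sigma v^\ell$ is within $O(c^{3/2})$ of $Q$. Now apply $A$ and account for the event $\ell\notin U$. The two laws that Bob sees are within $0.01+O(\sqrt c)$ of each other, which contradicts (3) for small $c$. ■

## III. Upper Bounds

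### A. Monotone norms

*Theorem 8:* There is an absolute constant $c_0$ with the following property. For $p\in(1,\infty]$, $n\ge2$ and $1\le\theta\le\sqrt n$, every $p$-concave norm on $\mathbb{R}^n$ has a $c_0\theta^{1/q}$-approximate sketch with $O((n/\theta^2)\log n)$ measurements.

The upper bound in (1) follows by taking $\theta=\min\{(C/c_0)^q,\sqrt n\}$, or by measuring every coordinate if $C<c_0$.

The factor $\theta^2$ has two sources. After a change of scale, only about $n/\theta$ coordinates of a vector in the unit ball are large enough to matter. The sketch then keeps about a $1/\theta$ fraction of these. Coordinates that can affect the norm individually need a higher sampling rate, and we show that this costs only a constant factor.

*1) Rescaling:* The first step is a finite-dimensional form of Lozanovskii's factorization [14].

*Lemma 9:* After multiplying the coordinates by suitable positive constants, a $p$-concave norm satisfies

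$$\|x\|_1/n\le\|x\|\le\|x\|_p/n^{1/p}.\qquad(5)$$

*Proof:* Let $d$ maximize $\prod_id_i$ over nonnegative vectors in the unit ball. Then $d>0$ and $\|d\|=1$. Rescale so that $d=\mathbf 1$. For $x\ge0$ in the unit ball, the derivative of $\sum_i\log(1-t+tx_i)$ at $t=0$ cannot be positive. So $\sum_ix_i\le n$, which is the first inequality.

For $p=\infty$ the second inequality is monotonicity. Otherwise $F(a)=\|a^{1/p}\|^p$ is concave, so it lies below an affine function that agrees with it at $\mathbf 1$. By the first inequality, this affine function also lies above $(\frac1n\sum_ia_i^{1/p})^p$, with equality at $\mathbf 1$. The two therefore have the same gradient there, namely $\mathbf 1/n$. Hence $F(a)\le\frac1n\sum_ia_i$. ■

The rescaling can be built into $A$, so we assume (5). Write $\epsilon_i=\|e_i\|$. Concavity, or monotonicity when $p=\infty$, gives

$$\|(\epsilon_ix_i)_{i\le n}\|_p\le\|x\|.\qquad(6)$$

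*2) Estimating coordinates with a known error:* We need Count-Sketch to report a bound on its own error.

*Lemma 10:* For an integer $B\ge1$, from $O(B\log n)$ measurements of $z\in\mathbb{R}^n$ one can compute $\hat z$ and $\tau\ge0$ such that, with probability $0.99$:

- $\|\hat z-z\|_\infty\le\tau$, and
- $\tau\le t$ for every $t>0$ with $\sum_i\min(z_i^2,t^2)\le Bt^2/20$.

*Proof:* Use $R=O(\log n)$ independent tables, with $R$ odd. Each hashes the coordinates independently into $B$ buckets and sums each bucket with independent random signs. Let $\hat z_i$ be the median, over tables, of the bucket of $i$ times the sign of $i$. Let $\tau$ be the $\lceil0.9R\rceil$-th smallest absolute value among the $R$ first buckets.

Let $Y$ be the value of a first bucket, and let $t_\beta$ be the least $t\ge0$ with $\Pr[|Y|\le t]\ge\beta$. By a Chernoff bound, $t_{0.85}\le\tau\le t_{0.95}$ with probability $1-e^{-\Omega(R)}$.

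The error of one table at $i$ is distributed as $Y$ with its $i$-th term removed. That term is independent and symmetric, so with probability at least $1/2$ restoring it does not decrease the absolute value. The error therefore exceeds $t_{0.85}$ in absolute value with probability at most $0.3$. By Chernoff and union bounds, all the medians have error at most $t_{0.85}$, except with probability $ne^{-\Omega(R)}$.

For the second claim, use a union bound on the coordinates with $|z_i|>t$ and Chebyshev's inequality on the others. This gives

$$\Pr[|Y|>t]\le\sum_i\frac{\min(z_i^2,t^2)}{Bt^2}\le\frac1{20},$$

so $t_{0.95}\le t$. ■

*3) The sketch:* Choose independent uniform $u_i\in(0,1]$ and set

$$\rho_i=\min\{1,\ 1/\theta+\theta^{1/p}\epsilon_i\},\qquad s_i=\min\{1,\rho_i/u_i\},\qquad z_i=s_ix_i.$$

We apply Lemma 10 to $z$ with $B=\lceil n/\theta^2\rceil$. We also use $O(1)$ Cauchy measurements [11] to obtain a number $L$ with $\|x\|_1/2\le L\le\|x\|_1$ with probability $0.99$.

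A *level* is a number $\lambda=2^j$ with $j\in\mathbb Z$. At level $\lambda$ define, for $a>0$,

$$\pi_i(a)=\min\{1,\rho_ia/\lambda\},\qquad\Phi_i(a)=a\,\pi_i(a)^{-1/p},$$

and put $\Phi_i(0)=0$. The event $|z_i|\ge\lambda$ has probability $\pi_i(|x_i|)$ if $|x_i|\ge\lambda$, and is impossible otherwise. Thus $\Phi_i$ corrects the $p$-th power of a coordinate for its chance of being seen.

```
procedure EstimateNorm(ẑ, τ, L)
    r ← max(τ/θ, L/n)
    for each level λ with τ ≤ λ ≤ ‖ẑ‖∞, largest first, do
        ŷ_i ← Φ_i(|ẑ_i|/(2 s_i)) if |ẑ_i| ≥ 2λ, else 0, for i ∈ [n]
        if ‖ŷ‖ ≥ λ/θ then return max(r, λ/θ)
    end for
    return r
end procedure
```

Algorithm III.1: Estimating a $p$-concave norm

Let $\mathcal E$ be the event that Lemma 10 and the $\ell_1$ estimate both succeed, so $\Pr[\mathcal E]\ge0.98$. On $\mathcal E$, if $\lambda\ge\tau$ and $|\hat z_i|\ge2\lambda$, then $|\hat z_i|/(2s_i)$ lies between $|x_i|/3$ and $|x_i|$. The function $\Phi_i(a)=\max\{a,a^{1/q}(\lambda/\rho_i)^{1/p}\}$ is increasing, and $\Phi_i(a/3)\ge\Phi_i(a)/3$. So on $\mathcal E$, at every level $\lambda\ge\tau$,

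$$\tfrac13\Phi_i(|x_i|)\,\mathbf 1[|z_i|\ge3\lambda]\ \le\ \hat y_i\ \le\ \Phi_i(|x_i|)\,\mathbf 1[|z_i|\ge\lambda].\qquad(7)$$

The output for $x=0$ is $0$. The analysis below works for any geometric sequence of levels with ratio $2$, so we may assume $\|x\|=1$.

*Lemma 11:* Let $K=8000$. The probability that $\mathcal E$ holds and the output exceeds $K$ is at most $0.02$.

*Proof:* On $\mathcal E$ we have $L/n\le1$ by (5). Next we bound $\tau$. Let $t=K\theta$ and $b_i=\min(|x_i|,t)$. Then

$$\mathbf E\min(z_i^2,t^2)\le\int_0^\infty\min(b_i,\rho_i|x_i|/u)^2\,du=2\rho_i|x_i|b_i.$$

By (5), $\|x\|_1\le n$, and so $\|b\|_q\le t^{1/p}n^{1/q}$. Hölder's inequality, (6), and $\theta^2\le n$ give

$$\sum_i\rho_i|x_i|b_i\le\frac{tn}\theta+\theta^{1/p}\|b\|_q\le Kn+(K\theta^2)^{1/p}n^{1/q}\le2Kn.$$

Since $Bt^2/20\ge K^2n/20$, Markov's inequality shows that $t$ meets the condition of Lemma 10, except with probability $80/K=0.01$. When it does, $\tau/\theta\le K$ on $\mathcal E$.

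It remains to rule out the levels $\lambda>K\theta$. Let $y$ be the vector on the right of (7). For finite $p$ we have $\mathbf E\,y_i^p\le|x_i|^p$, so concavity and Jensen's inequality give $\mathbf E\|y\|^p\le1$. For $p=\infty$ we have $y\le|x|$. In both cases $\mathbf E\|y\|\le1$, and so $\Pr[\|y\|\ge\lambda/\theta]\le\theta/\lambda$. Summed over the levels above $K\theta$, this is at most $2/K$. ■

*Lemma 12:* Let $\gamma=1/400$. The probability that $\mathcal E$ holds and the output is less than $\gamma\theta^{-1/q}/4$ is at most $0.05$.

*Proof:* Fix the level $\lambda$ with $\gamma\theta^{1/p}/2<\lambda\le\gamma\theta^{1/p}$. It is enough that the output be at least $\lambda/(2\theta)$. If $\|x\|_1/n\ge\lambda/\theta$, the term $L/n$ ensures this, so assume otherwise.

Let $T=\{i:|x_i|\ge3\lambda\}$. By (5),

$$\|x_{[n]\setminus T}\|\le(3\lambda)^{1/q}(\|x\|_1/n)^{1/p}\le3\lambda\theta^{-1/p}\le3\gamma.$$

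Thus $\|x_T\|\ge1/2$. Choose $v\ge0$ of dual norm at most $1$ such that the numbers $c_i=v_i|x_i|$ satisfy $\sum_{i\in T}c_i\ge1/2$. Note that $v_i\le\epsilon_i$.

Fix $i\in T$ and abbreviate $\pi_i=\pi_i(|x_i|)$, so that $\pi_i\ge1/\theta$. Either $\rho_i=1$, or $\rho_i|x_i|\ge\theta^{1/p}c_i\ge\lambda c_i/\gamma$. In both cases

$$\Pr[|z_i|\ge3\lambda]=\min\Big\{1,\frac{\rho_i|x_i|}{3\lambda}\Big\}\ge\max\Big\{\frac{\pi_i}3,\ \min\Big\{1,\frac{c_i}{3\gamma}\Big\}\Big\}.\qquad(8)$$

Define independent variables in $[0,1]$ by

$$X_i=\min\Big\{1,\frac{\theta^{1/q}c_i\pi_i^{-1/p}}{3\gamma}\Big\}\mathbf 1[|z_i|\ge3\lambda],\qquad i\in T.$$

We claim that $\sum_iX_i\ge1$ with probability at least $0.95$. If some $c_i\ge3\gamma$, then $X_i=1$ almost surely by (8).

Otherwise $\mathbf EX_i\ge c_i/(9\gamma)$ for each $i$. When the minimum defining $X_i$ equals $1$, this follows from the second bound in (8). When it does not, the first bound gives $\mathbf EX_i\ge c_i(\theta\pi_i)^{1/q}/(9\gamma)$, which suffices. So $\sum_iX_i$ has mean $\mu\ge1/(18\gamma)>22$ and variance at most $\mu$. By Chebyshev's inequality, it is less than $1$ with probability at most $\mu/(\mu-1)^2<0.05$.

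Suppose now that $\mathcal E$ holds and $\sum_iX_i\ge1$. If $\tau>\lambda$, the output exceeds $\lambda/\theta$. If not, (7) gives

$$\|\hat y\|\ge\langle v,\hat y\rangle\ge\gamma\theta^{-1/q}\sum_{i\in T}X_i\ge\lambda/\theta.$$

The procedure therefore stops at level $\lambda$ or higher, and its output is at least $\lambda/\theta$. ■

*Proof of Theorem 8:* By Lemmas 11 and 12, with probability at least $0.9$ the output lies between $\gamma\theta^{-1/q}\|x\|/4$ and $K\|x\|$. Divide it by $K$ and take $c_0=4K/\gamma$. The number of measurements is $O(B\log n)$. ■

### B. Arbitrary norms

Without monotonicity, deleting coordinates can increase the norm, and the argument above fails. A weaker tradeoff follows from two classical facts. Let $\|\cdot\|_*$ be the dual norm and let $g\sim N(0,I_n)$.

- After a linear change of coordinates, $\mathbf E\|g\|\cdot\mathbf E\|g\|_*=O(n\log n)$ [9], [16].
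- For $1\le m\le n$, there is a subspace $E$ of codimension at most $m$ on which $\|u\|_2\le O(\mathbf E\|g\|_*/\sqrt m)\,\|u\|$ [15], [16].

*Theorem 13:* For $n\ge2$ and $1\le m\le n$, every norm on $\mathbb{R}^n$ has an $O((n/m)\log n)$-approximate sketch with $O(m)$ measurements.

*Proof:* Use at most $m$ measurements to learn the coset $x+E$. From the coset alone, select a point $x'$ of least norm in it. Then $\|x'\|\le\|x\|$, and $u=x-x'\in E$ has $\|u\|\le2\|x\|$.

Also measure $Gx$, where $G$ is an $m\times n$ standard Gaussian matrix, and compute $\hat u=G^TGu/m$. By rotation invariance, $\hat u$ is distributed as

$$\frac{\chi^2}m\,u+\frac{\chi\|u\|_2}m\,g^\perp.$$

Here $\chi^2$ is chi-squared with $m$ degrees of freedom, and $g^\perp$ is an independent standard Gaussian on $u^\perp$. By Jensen's inequality $\mathbf E\|g^\perp\|\le\mathbf E\|g\|$, so the two facts give $\mathbf E\|\hat u\|=O((n/m)\log n)\|u\|$.

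In the other direction, $\Pr[\chi^2\ge m/2]\ge1/12$ by the Paley-Zygmund inequality. Since $g^\perp$ is symmetric, $\|\hat u\|\ge\|u\|/2$ with probability at least $1/24$.

Take $100$ independent copies of $G$ and let $r=\|x'\|+2\max\|\hat u\|$. Then $r\ge\|x\|$ with probability at least $0.98$. By Markov's inequality, $r=O((n/m)\log n)\|x\|$ with probability at least $0.9$. Rescaling $r$ gives the result. ■

In the range of (2), the hardest norm on $\mathbb{R}^n$ therefore needs between $\Omega((n/C^2)\log n)$ and $O((n/C)\log n)$ measurements, and we do not know the right exponent. Any norm that is harder than $\ell_\infty$ by an unbounded factor must be far from monotone in every basis (see [18] for such norms). We also leave open the logarithmic gap in (1) for finite $p$.
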